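\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{\textbf{Coverage accuracy of two-sample empirical phi-divergence test
statistics without Cram\'er's condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical phi-divergence statistics for the difference of two means are
asymptotically chi-square when both variances are finite. The classical
estimates of the error need higher moments and Cram\'er's condition, which
excludes discrete data. We show that the ratio of the sample sizes can take the
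place of that condition. For any two populations with finite variances, not
both binary, the error has an explicit expansion for all but $O(N^{0.98})$ of
the ways of dividing $N$ observations into samples of comparable size. For
count data, an arithmetic condition identifies good divisions. For two binary
populations the expansion fails, but the error is still $O(1/N)$ for most
divisions. Thus four moments, with no smoothness, give coverage error $O(1/N)$
for most sample sizes, and for the likelihood ratio they are necessary.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62E20, 62G10, 62G15.

\noindent\textbf{Keywords and phrases:} Empirical likelihood, Phi-divergence,
Two-sample problem, Edgeworth expansion, Discrete data, Diophantine
approximation.

\section{Introduction}

Empirical likelihood (Owen, 2001) compares the means of two populations without
a parametric model and without assuming equal variances. Its accuracy rests on
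a chi-square approximation. The method applies equally to measurements, counts
and scores, but the usual theory of its accuracy leaves out every discrete
population.

Jing (1995) obtained a coverage error of the order of the reciprocal sample size
for the two-sample likelihood ratio, and studied its Bartlett correction; see
also Liu et al.\ (2008) and Tsao and Wu (2014). One-sample expansions are given
by DiCiccio et al.\ (1991) and, for other divergences, by Baggerly (1998), Bravo
(2006) and Camponovo and Otsu (2014). This theory is built on the Edgeworth
expansions of Bhattacharya and Ghosh (1978). It therefore uses Cram\'er's
condition, $\limsup_{|t|\to\infty}|Ee^{itX}|<1$ or a multivariate version of
it, and moments of high order (eighteen in Theorem 1 of Liu and Chen, 2010).

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from $X$ and $Y$,
with means $\mu$ and $\mu+\delta$ and variances
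$\sigma_1^2,\sigma_2^2\in(0,\infty)$, and put $N=m+n$. All probabilities are
computed under $H_0\colon\delta=\delta_0$. Let $\widetilde p_i,\widetilde q_j$
maximize $\prod p_i\prod q_j$ over positive probability vectors with
$\sum q_jY_j-\sum p_iX_i=\delta_0$. For a convex function
$\phi\colon(0,\infty)\to\mathbb R$ with $\phi(1)=0$ and $\phi''(1)>0$,
Balakrishnan, Mart\'{\i}n and Pardo (2016) introduced
\[
T_\phi=\frac{2}{\phi''(1)}\Big\{\sum_{i=1}^m m\widetilde p_i\,
\phi\Big(\frac1{m\widetilde p_i}\Big)+\sum_{j=1}^n n\widetilde q_j\,
\phi\Big(\frac1{n\widetilde q_j}\Big)\Big\}.
\]
We set $T_\phi=\infty$ if the weights do not exist. The choice
$\phi(y)=y\log y-y+1$ gives the empirical log-likelihood ratio $\ell$. Their
main result, Theorem 2, states that $T_\phi\to\chi_1^2$ in law when
$m/N\to\nu\in(0,1)$.

The present paper finds the error in that theorem, with no further assumption on
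the populations. Discreteness can affect the law of $T_\phi$ only at frequencies
where both samples resonate, and we show that for most pairs $(m,n)$ there is no
such frequency in the relevant range. The only exception is a pair of binary
populations, which we treat separately.

Several ideas come from earlier work. Decrouez and Hall (2013) showed that an
irrational limiting ratio of sample sizes, adjusted for the spans, damps the
oscillations in the law of a sum of two lattice means. Klartag and Sodin (2012)
obtained the rate $1/N$ for sums with generic weights under four moments. Those
statistics are linear, whereas $T_\phi$ is self-normalized and implicitly
defined, and its self-normalization is what separates binary populations from
all others. Describing the leading term through the effect of one large
observation follows the treatment of Student's statistic by Hall and Wang
(2004). Conditioning on all but a block of observations is a standard device for
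$U$-statistics (Bickel et al., 1986).

Section \ref{sec2} states the results. Section \ref{sec3} compares the expansion
with published simulations, and Section \ref{sec4} derives corrected critical
values. The proofs are in the Appendix.

\section{Expansion of the empirical phi-divergence test statistics\label{sec2}}

From now on $\phi$ is infinitely differentiable near $1$, as all power
divergences are. Fix $\nu_0\in(0,1/2)$. A \emph{split} of $N$ is an integer
$m\in[\nu_0N,(1-\nu_0)N]$, with $n=N-m$. A population is \emph{binary} if it
takes exactly two values. Limits are taken as $N\to\infty$. Constants may depend
on $\phi$, $\nu_0$, the populations and the range of $x$, but not on the split.
We write $\Phi$ for the standard normal distribution function and $\|y\|$ for
the distance from the real number $y$ to the nearest integer.

Put $X^\circ=X-\mu$, $Y^\circ=Y-\mu-\delta_0$,
$s^2=\sigma_1^2/m+\sigma_2^2/n$, $\xi=X^\circ/(ms)$ and $\xi'=-Y^\circ/(ns)$.
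The scale of the error is
\[
\rho_N=N^{-1}\{E\min(|X^\circ|^4,N^2)+E\min(|Y^\circ|^4,N^2)\}.
\]
We have $\rho_N\geq c/N$, and $\rho_N\to0$ by dominated convergence. Also,
$\rho_N=O(1/N)$ if and only if both fourth moments are finite. Define
\begin{gather*}
\psi(w)=\frac{2\{\phi(1+w)-\phi'(1)w\}}{\phi''(1)(1+w)},\qquad
\phi_3=\frac{\phi'''(1)}{\phi''(1)}+1,\qquad
\phi_4=\frac{\phi^{(4)}(1)}{\phi''(1)}-2,\\
a(x)=\frac x2+\frac{\phi_4}{12}x^3,\qquad
b(x)=-\frac x3+\frac{4\phi_3-5\phi_3^2}{36}x^3+\frac{\phi_3^2}{36}x^5 .
\end{gather*}
The function $\psi$ is a nonnegative convex function of $1/(1+w)$ vanishing only
at $w=0$. Hence it decreases on $(-1,0]$ and increases on $[0,\infty)$.

For real $u$, define on the interval $\{\lambda:1+\lambda u>0\}$ the functions
\[
g_u(\lambda)=\lambda-\frac{u}{1+\lambda u},\qquad
\Psi_u(\lambda)=\lambda^2+\psi(\lambda u).
\]
The first is an increasing bijection onto $\mathbb R$. With $Z$ standard normal
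and $\Lambda_u=g_u^{-1}(Z)$, let
\[
H(x,u)=\Pr(\Psi_u(\Lambda_u)\le x^2)-\Pr(Z^2\le x^2),\qquad x\ge0.
\]
This function is even in $u$. It measures the change in coverage caused by one
observation of standardized size $u$.

\begin{lemma}\label{LH}
The following hold uniformly for bounded $x\geq0$.
\begin{itemize}
\item[(i)] $H(x,u)=-\Phi'(x)a(x)u^4+O(|u|^5)$.
\item[(ii)] The densities of the $\Lambda_u$ are uniformly bounded, and
$|H(x,\theta u)-H(x,u)|\le C|\theta-1|$ for all $u$ and $1/2\le\theta\le2$.
\end{itemize}
Moreover, (iii) if $T_\phi=\ell$ and $x>0$, then $H(x,u)$ is strictly
decreasing in $|u|$.
\end{lemma}

\begin{proof}See Appendix \ref{A1}.\end{proof}

Put $\kappa=mE[\xi^3;|\xi|\le1]+nE[\xi'^3;|\xi'|\le1]$ and
$\omega=N\sigma_1^2\sigma_2^2/(m^2n^2s^4)$. The leading term and the remainder
are
\begin{align*}
B_{m,n}(x)&=mEH(x,\xi)+nEH(x,\xi')-\Phi'(x)\{\kappa^2b(x)+\omega x\},\\
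\Delta_{m,n}(x)&=\Pr(T_\phi\le x^2)-\Pr(\chi_1^2\le x^2)-B_{m,n}(x).
\end{align*}
By Lemma \ref{LH} and the Cauchy--Schwarz inequality, $B_{m,n}(x)=O(\rho_N)$. If
the fourth moments are finite, let $\beta=mE\xi^4+nE\xi'^4$ and
$\kappa_0=mE\xi^3+nE\xi'^3$. Dominated convergence then gives, uniformly for
bounded $x$,
\begin{equation}
B_{m,n}(x)=-\Phi'(x)\{\beta a(x)+\kappa_0^2b(x)+\omega x\}+o(1/N).\label{four}
\end{equation}
For $\ell$ we have $\phi_3=\phi_4=0$, and this is the familiar Bartlett term.

\begin{theorem}\label{T1}
Suppose that $0<\sigma_1^2,\sigma_2^2<\infty$.
\begin{itemize}
\item[(a)] Uniformly over all splits and bounded $x\geq0$,
$\Delta_{m,n}(x)=o(\rho_N)+O(N^{-1/2})$.
\item[(b)] Suppose that $X$ and $Y$ are not both binary, and fix $x>0$. There
are sets $\mathcal E_N$ of $O(N^{0.98})$ splits such that
\[
\Delta_{m,n}(y)=o(\rho_N)\quad\text{uniformly for }m\notin\mathcal E_N
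\text{ and }|y-x|\le N^{-1/2}.
\]
If the eighth moments are finite, one can take
$\#\mathcal E_N=O(N^{1/2}\log^CN)$.
\item[(c)] Suppose that $X$ and $Y$ are integer-valued and that each takes at
least three values. Then $\Delta_{m,n}(x)=o(\rho_N)$, uniformly for $x$ in
compact subsets of $(0,\infty)$ and over the splits with
\begin{equation}
\|j\,m^2/n^2\|\ge N^{-1/2}\log^{11}N\quad\text{for all integers }
1\le j\le\log^{11}N.\label{dio}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}See Appendix \ref{A2}.\end{proof}

The case left out of part (b) is a true exception. There the remainder is
typically of exact order $1/N$.

\begin{theorem}\label{T2}
Suppose that $X$ and $Y$ are both binary.
\begin{itemize}
\item[(a)] For each $x>0$ there is $C$ such that, for all large $N$ and all
$K\ge2$, at most $CNK^{-1}\log K$ splits have $|\Delta_{m,n}(x)|>K/N$.
\item[(b)] For each compact interval $I\subset(0,\infty)$ there is $C$ such
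that, for every $\theta>0$, all large $N$ and every split, the set
$\{x\in I:|\Delta_{m,n}(x)|\le\theta/N\}$ has measure at most $C\theta^{1/4}$.
Consequently, for almost every $x>0$, the relation $\Delta_{m,n}(x)=o(1/N)$
cannot be obtained by discarding $o(N)$ splits.
\end{itemize}
\end{theorem}

\begin{proof}See Appendix \ref{A3}.\end{proof}

\begin{corollary}\label{C1}
Fix $x>0$. If $EX^4+EY^4<\infty$, then for every $\theta>0$ there is $C$ such
that, for all large $N$,
\[
|\Pr(T_\phi\le x^2)-\Pr(\chi_1^2\le x^2)|\le C/N
\]
for all but $\theta N$ splits. For $T_\phi=\ell$, this conclusion implies
$EX^4+EY^4<\infty$.
\end{corollary}

\begin{proof}See Appendix \ref{A4}.\end{proof}

\begin{remark}\label{R1}
Exceptional splits cannot be avoided. Let $X$ and $Y$ be bounded and
integer-valued, with mean zero. For a set of $x$ of positive measure there are
infinitely many $N$ for which at least $cN^{1/2}$ splits have
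$|\Delta_{m,n}(x)|\ge cN^{-1/2}$; see Appendix \ref{A4}. So the exponents $1/2$
in Theorem \ref{T1}(a) and (b) are optimal. No such claim is made for $0.98$.
\end{remark}

\begin{remark}\label{R2}
Condition (\ref{dio}) involves neither the populations, nor $\phi$, nor the
level. It excludes $O(N^{1/2}\log^{22}N)$ splits, among them $m=n$. It holds
eventually if $m=\lfloor rn\rfloor$ with $r=(1+\sqrt5)/2$, because
$\|jr^2\|\ge c/j$. If one population has a density, the proof shows that
$\mathcal E_N$ can be taken empty.
\end{remark}

\begin{remark}
Step 2 of Appendix \ref{A2} shows that all $m\widetilde p_i$ and
$n\widetilde q_j$ tend to $1$ uniformly, in probability. Hence
$T_\phi=(1+o_p(1))\ell$ even if $\phi$ is only twice differentiable at $1$.
Theorem \ref{T1}(a), applied to $\ell$, thus recovers Theorem 2 of Balakrishnan
et al.\ (2016) for all their divergences.
\end{remark}

\section{Numerical Example\label{sec3}}

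The power divergence of index $\gamma$ has $\phi''(y)=y^{\gamma-1}$, so that
$\phi_3=\gamma$ and $\phi_4=\gamma(\gamma-3)$. For normal populations with equal
variances and $m=n$, we have $\beta=3/N$, $\kappa_0=0$ and $\omega=1/N$. The
table compares the percentage coverage given by (\ref{four}), at nominal level
$95\%$, with Table 1 of Balakrishnan et al.\ (2016), whose Monte Carlo standard
error is about $0.2$. It checks the coefficients of the expansion only. No new
simulations were run.

\begin{center}
\begin{tabular}{llcccccc}\hline
&$\gamma$&$-1$&$-1/2$&$0$&$2/3$&$1$&$2$\\\hline
$m=n=30$&expansion&93.8&94.2&94.5&94.8&94.9&94.9\\
&simulation&93.8&94.3&94.5&94.8&94.9&94.7\\
$m=n=60$&expansion&94.4&94.6&94.8&94.9&94.9&94.9\\
&simulation&94.3&94.5&94.7&94.9&94.9&94.9\\\hline
\end{tabular}
\end{center}

\section{Further extensions\label{sec4}}

The term (\ref{four}) can be estimated and removed under four moments. Let
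$h_N(y)$ be $y$ clipped to $[-N^{1/10},N^{1/10}]$. Estimate the central moments
of $X$ of orders $j=2,3,4$ by $m^{-1}\sum_i h_N(X_i-\overline X)^j$, and those
of $Y$ likewise. Let $\widehat\beta,\widehat\kappa_0,\widehat\omega$ be the
resulting plug-in estimates, taken as $0$ when undefined. For
$x=\Phi^{-1}(1-\alpha/2)$ put
\[
\widehat x=x+\tfrac12\{\widehat\beta a(x)+\widehat\kappa_0^2b(x)
+\widehat\omega x\}.
\]

\begin{corollary}\label{C2}
If $EX^4+EY^4<\infty$ and the populations are not both binary, then
$\Pr(T_\phi\le\widehat x^{\,2})=1-\alpha+o(1/N)$ uniformly for
$m\notin\mathcal E_N$. In the setting of Theorem \ref{T1}(c), the same holds
under (\ref{dio}).
\end{corollary}

\begin{proof}See Appendix \ref{A4}.\end{proof}

The classical Bartlett correction of $\ell$ reaches $O(N^{-2})$, under
Cram\'er's condition and more moments. Corollary \ref{C2} has a weaker
remainder, but it covers discrete data and every smooth $\phi$.

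\begin{thebibliography}{99}
\bibitem{Ba} Baggerly, K. A. (1998). Empirical likelihood as a goodness-of-fit
measure. \emph{Biometrika}, 85, 535--547.
\bibitem{BMP} Balakrishnan, N., Mart\'{\i}n, N. and Pardo, L. (2016). Empirical
phi-divergence test-statistics for the equality of means of two populations.
arXiv:1601.03640.
\bibitem{BG} Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the
formal Edgeworth expansion. \emph{Ann. Statist.}, 6, 434--451.
\bibitem{BGZ} Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1986). The
Edgeworth expansion for $U$-statistics of degree two. \emph{Ann. Statist.}, 14,
1463--1484.
\bibitem{Br} Bravo, F. (2006). Bartlett-type adjustments for empirical
discrepancy test statistics. \emph{J. Statist. Plann. Inference}, 136, 537--554.
\bibitem{CO} Camponovo, L. and Otsu, T. (2014). On Bartlett correctability of
empirical likelihood in generalized power divergence family. \emph{Statist.
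Probab. Lett.}, 86, 38--43.
\bibitem{DH} Decrouez, G. and Hall, P. (2013). Normal approximation and
smoothness for sums of means of lattice-valued random variables.
\emph{Bernoulli}, 19, 1268--1293.
\bibitem{DHR} DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood
is Bartlett-correctable. \emph{Ann. Statist.}, 19, 1053--1061.
\bibitem{DF} Dolgopyat, D. and Fernando, K. (2023). An error term in the central
limit theorem for sums of discrete random variables. \emph{Int. Math. Res. Not.}
\bibitem{HW} Hall, P. and Wang, Q. (2004). Exact convergence rate and leading
term in central limit theorem for Student's $t$ statistic. \emph{Ann. Probab.},
32, 1419--1437.
\bibitem{J} Jing, B.-Y. (1995). Two-sample empirical likelihood method.
\emph{Statist. Probab. Lett.}, 24, 315--319.
\bibitem{KS} Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen
theorem. \emph{Theory Probab. Appl.}, 56, 403--419.
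\bibitem{LC} Liu, Y. and Chen, J. (2010). Adjusted empirical likelihood with
high-order precision. \emph{Ann. Statist.}, 38, 1341--1362.
\bibitem{LZZ} Liu, Y., Zou, C. and Zhang, R. (2008). Empirical likelihood for
the two-sample mean problem. \emph{Statist. Probab. Lett.}, 78, 548--556.
\bibitem{O} Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and
Hall/CRC.
\bibitem{P} Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}.
Springer.
\bibitem{TW} Tsao, M. and Wu, F. (2014). Two-sample extended empirical
likelihood for estimating equations. arXiv:1412.7206.
\end{thebibliography}

\appendix
\section{Appendix}

We use Esseen's inequality (Petrov, 1975, Chapter V). Let $F$ be a distribution
function, and let $\Xi$ have bounded variation, bounded derivative and the same
limits as $F$ at $\pm\infty$. With hats denoting Fourier--Stieltjes transforms,
for all $t_1>0$,
\begin{equation}
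\sup|F-\Xi|\le C\int_0^{t_1}\frac{|\widehat F(t)-\widehat\Xi(t)|}{t}\,dt
+\frac{C\sup|\Xi'|}{t_1}.\label{ess}
\end{equation}

\subsection{Proof of Lemma \ref{LH}\label{A1}}

We begin with an inversion formula. The Taylor coefficients of $\psi$ at $0$ are
$\psi_2=1$, $\psi_3=(\phi_3-4)/3$, $\psi_4=3/2-\phi_3/3+\phi_4/12$, and so on.
Put
\[
A_1=1+\psi_3/2,\qquad A_2=1-\psi_4/2,\qquad A_3=\psi_3+5\psi_3^2/8.
\]
Given $v\ge0$ and finitely many reals $z_i$, let $d_2=v+\sum z_i^2-1$ and
$d_j=\sum z_i^j$ for $3\le j\le42$. If $d_2>-1$, the functions
\[
R(\lambda)=\operatorname{sgn}(\lambda)\Big\{v\lambda^2+\sum\psi(\lambda z_i)
\Big\}^{1/2},\qquad
\Gamma(\lambda)=v\lambda+\sum\frac{\lambda z_i^2}{1+\lambda z_i}
\]
are continuous and strictly increasing on the interval where all
$1+\lambda z_i>0$.

\begin{lemma}\label{Linv}
There is a polynomial $\Pi(x,d)$, divisible by $x$ and depending only on $\phi$,
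with the following property. If $\max|z_i|+|d_2|=O(\eps)$ and $\eps\to0$, then
uniformly for bounded real $x$,
\[
\Gamma(R^{-1}(x))=x+\Pi(x,d)+O(\eps^{41}).
\]
Moreover,
\begin{equation}
\Pi=\frac x2d_2-A_1x^2d_3+A_2x^3d_4-\frac x8d_2^2+A_1x^2d_2d_3+A_3x^3d_3^2
+\cdots.\label{Pi}
\end{equation}
Each omitted monomial has degree at least three in $d$, or has degree two and
contains some $d_j$ with $j\ge4$, or is linear in some $d_j$ with $j\ge5$.
\end{lemma}

\begin{proof}
All $d_j$ are $O(\eps)$. For $x\ne0$ put $e_j=x^{j-2}d_j$. For $1/2\le y\le2$,
\[
\frac{R(xy)^2}{x^2}=y^2+\sum_{j=2}^{42}\psi_je_jy^j+O(\eps^{41}),\qquad
\frac{\Gamma(xy)}x=y+\sum_{j=2}^{42}(-1)^je_jy^{j-1}+O(\eps^{41}).
\]
The equation $y^2+\sum\psi_je_jy^j=1$ has an analytic solution $y(e)$ near
$e=0$ with $y(0)=1$. Its left side has derivative at least $1/2$ on $[1/2,2]$,
so $R^{-1}(x)/x=y(e)+O(\eps^{41})$. With $e_+=e_2+\psi_3e_3$,
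\[
y(e)=1-\tfrac12e_+-\tfrac12\psi_4e_4+\tfrac14\psi_3e_3e_++\tfrac38e_+^2+\cdots,
\]
where the omitted terms are of the stated types. Substitute this in the formula
for $\Gamma$ and expand through degree $40$ in $e$.
\end{proof}

\emph{Part (i).} Apply Lemma \ref{Linv} with $v=1$ and the single number
$z_1=u$. Then $g_u=\Gamma-u$, so
$\Pr(\Psi_u(\Lambda_u)\le x^2)=\Phi(y_x)-\Phi(y_{-x})$, where
\[
y_x=x-u+\tfrac12xu^2-A_1x^2u^3+(A_2x^3-x/8)u^4+O(|u|^5).
\]
Taylor's formula gives
\[
\Phi(y_x)=\Phi(x)-\Phi'(x)\{u+(\phi_3x^2-1)u^3/6+a(x)u^4/2\}+O(|u|^5).
\]
This proves (i) for small $u$. For other $u$ it follows from $|H|\le1$.

\emph{Part (ii).} Let $u>0$, $q=u/(1+\lambda u)$ and $y=g_u(\lambda)=\lambda-q$.
Since $\lambda q<1$, the inequality $q>1$ forces $\lambda<1$. Hence
$0<q\le1+|y|$ and $|\lambda|\le1+2|y|$. The distribution function
$F_u(\lambda)=\Phi(y)$ of $\Lambda_u$ satisfies
\[
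\partial_\lambda F_u=\Phi'(y)(1+q^2),\qquad
u\,\partial_uF_u=-\Phi'(y)q(1-\lambda q),
\]
and it extends continuously by $0$ to $\lambda\le-1/u$. So
$\partial_\lambda F_u$, $\lambda\partial_\lambda F_u$ and $u\partial_uF_u$ are
uniformly bounded. For $\theta\geq1$, the intervals $I_u=\{\Psi_u\le x^2\}$
satisfy $\theta^{-1}I_u\subset I_{\theta u}\subset I_u$. These facts give (ii).

\emph{Part (iii).} In the same notation, for the likelihood ratio,
\[
\Psi_u(\lambda)=2\lambda y-\lambda^2+2\log(1+\lambda u)
=y^2-q^2+2\log(1+\lambda u).
\]
The equation $\Psi_u=x^2$ has two roots $\lambda_-<0<\lambda_+$, smooth in
$u>0$. The middle expression is stationary in $\lambda$ for fixed $y$, so along
each root $dy/du=-1/(1+\lambda u)$. The last expression gives
$\Phi'(y)=\Phi'(x)(1+\lambda u)e^{-q^2/2}$. Therefore
$\partial_uH=\Phi'(x)(e^{-q_-^2/2}-e^{-q_+^2/2})$. This is negative because
$q_->u>q_+>0$.

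\subsection{Proof of Theorem \ref{T1}\label{A2}}

Write $\rho=\rho_N$, $\eps=\rho^{1/40}$ and $L=\log(1/\eps)$. Then
$1/N=O(\rho)$, $L=O(\log N)$ and $\eps\sqrt N\to\infty$. The symbol $\tO(y)$
means $O(yL^C)$ for some $C$. A quantity is \emph{negligible} if it is
$O(\rho^K)$ for every $K$. In Steps 3--5, $x$ is bounded and may be negative.

\step{Step 1: Truncation.}
Index the two samples by disjoint sets $I_1,I_2$, of sizes $n_1=m$ and $n_2=n$.
Call an index \emph{large} if its centred observation exceeds $\eps\sqrt N$ in
absolute value. The expected number $p$ of large indices is at most
$\rho\eps^{-4}$. Let $\Pr^*$ and $E^*$ denote conditioning on there being none.
The observations remain independent under $\Pr^*$.

Put $s_*^2=E^*|X_1^\circ|^2/m+E^*|Y_1^\circ|^2/n$, so that $s_*/s\to1$. Let
$\zeta_i$ be $X_i^\circ/(ms_*)$ on $I_1$ and $-Y_i^\circ/(ns_*)$ on $I_2$.
Define
\begin{gather*}
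M_g=\sum_{I_g}\zeta_i,\quad S=M_1+M_2,\quad S_j=\sum\zeta_i^j,\quad D=S_2-1,
\quad v_g=\sum_{I_g}E^*\zeta_i^2,\\
\mu_*=E^*S,\quad\kappa_*=E^*S_3,\quad\beta_*=E^*S_4,\quad
\gamma_*=\sum(E^*\zeta_i^2)^2,\quad\omega_*=(1/m+1/n)v_1v_2 .
\end{gather*}
Then $v_1+v_2=1$, $\gamma_*\le\beta_*=O(\rho)$,
$\sum E^*|\zeta_i|^3=O(\rho^{1/2})$ and $\sum E^*|\zeta_i|^5=O(\rho\eps)$. Also
\begin{equation}
\sum|E^*\zeta_i|=o(\rho^{1/2}),\qquad\kappa_*=\kappa+o(\rho^{1/2}),\qquad
\omega_*=\omega+o(\rho).\label{mom}
\end{equation}
For the first relation, use $EX^\circ=0$ and
\[
\sqrt N\,E[|X^\circ|;|X^\circ|>\eps\sqrt N]\le\rho\eps^{-3}
+\rho^{1/2}\{E[|X^\circ|^2;|X^\circ|>\sqrt N]\}^{1/2},
\]
and the same for $Y$. For the second, the change of truncation level contributes
$O(\rho/\eps)$. The third follows from convergence of the truncated variances.

Let $\mathcal G$ be the event that no index is large, the weights exist, and
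$|M_g|\le L$ and $|\sum_{I_g}\zeta_i^2-v_g|\le\eps$ for $g=1,2$. The weights
exist if each centred sample contains both signs, which fails with probability
$O(e^{-cN})$. By Bernstein's inequality, $\Pr^*(\mathcal G^c)$ is negligible.
The $M_g$ and $S_j$ have bounded $\Pr^*$-moments of every order. Hence
$\mathcal G^c$ contributes a negligible amount to the expectation of any fixed
polynomial in them.

\step{Step 2: The multipliers.}
Let $w_i$ be $m\widetilde p_i$ on $I_1$ and $n\widetilde q_i$ on $I_2$. The
Lagrange equations give, for $i\in I_g$,
\[
w_i=\frac1{1+\lambda z_i},\qquad z_i=\zeta_i-\frac{\tau_g}{n_g},\qquad
\tau_g=\sum_{I_g}w_i\zeta_i,\qquad\tau_1=-\tau_2=:\tau .
\]
Since $\sum w_i=N$, we have $T_\phi=\sum\psi(\lambda z_i)$.

Suppose that at most one index is large, and let primes denote sums over the
other indices. We claim that
\begin{equation}
|M_1'|,|M_2'|\le L\ \text{ and }\ |S_2'-1|\le\tfrac12\quad\text{imply}\quad
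|\lambda|+|\tau|=O(L).\label{mult}
\end{equation}
Let $e_g\in\{0,1\}$ count the large indices in $I_g$. Let $q=w_iz_i$ at the
large index, and $q=0$ if there is none. From $\sum_{I_g}w_iz_i=0$ we obtain
\begin{equation}
M_g'-(1-e_g/n_g)\tau_g+e_gq=\lambda\sideset{}{'}\sum_{I_g}w_iz_i^2.\label{eq}
\end{equation}
By a change of signs we may assume $\lambda\ge0$.

If $\lambda\le1$, take $g$ with $e_g=0$. In that sample $\tau_g/n_g$ is a
weighted mean of the $\zeta_i$. So $z_i=O(\eps)$, $w_i\le2$ and
$\sum_{I_g}w_iz_i^2\le\sum_{I_g}w_i\zeta_i^2\le3$. Thus $|\tau|\le L+3$.

If $\lambda>1$, then $q<1$, because $\lambda q<1$. Now (\ref{eq}) bounds both
$\tau_1$ and $\tau_2$ above by $2(L+1)$, so $\tau=O(L)$. It follows that
$z_i=O(\eps)$ off the large index and that $\sum'z_i^2\ge1/3$. Adding the two
equations (\ref{eq}) gives $\lambda/(1+C\eps\lambda)=O(L)$. Since $\eps L\to0$,
(\ref{mult}) follows.

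\step{Step 3: Reduction to a polynomial.}
Work on $\mathcal G$, and use Lemma \ref{Linv} with $v=0$ and these $z_i$. Then
$T_\phi=R^2$ with $R=R(\lambda)$, and $S=\Gamma(\lambda)$ by (\ref{eq}).
Therefore $R-x$ has the sign of $S-\Gamma(R^{-1}(x))$.

Put $V=v_2M_1-v_1M_2$, $h=1/m+1/n$ and $h'=v_1/m-v_2/n$. By (\ref{eq}),
$M_g-\tau_g=\lambda v_g+\tO(\eps)$, so $\tau=V+\tO(\eps)$. Expanding the powers
of $z_i$, and using $M_1/m-M_2/n=h'S+hV$, gives
\[
d_2=D-2h'SV-hV^2,\qquad d_3=S_3-3h'V,\qquad d_j=S_j\quad(j\ge4),
\]
each up to $\tO(\rho\eps)$. Define
\[
J=-\tfrac12xhV^2+h'V(3A_1x^2-xS),\qquad
W=W_x=S-\Pi(x,D,S_3,\dots,S_{42})-J.
\]
By (\ref{Pi}), there is a deterministic $\eta_0=\tO(\rho\eps)$ such that on
$\mathcal G$
\begin{equation}
W\le x-\eta_0\ \Longrightarrow\ R<x,\qquad
R\le x\ \Longrightarrow\ W\le x+\eta_0.\label{sand}
\end{equation}

\step{Step 4: Frequencies $|t|\le L^6$.}
Put $z=it$, and let $\doteq$ denote equality up to $\tO(\rho\eps)$, in
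$L^1(\Pr^*)$ for random quantities. The $L^2$ norms of $D$ and $S_3$ are
$O(\rho^{1/2})$. Those of $S_3-\kappa_*$, of $J$, and of $S_j$ for $j\ge4$ are
$O(\eps\rho^{1/2})$. All these variables are $O(\eps)$ on $\mathcal G$, and
$S_j\doteq0$ for $j\ge5$. Hence $|W-S|^3\doteq0$ and
\begin{align*}
W-S&\doteq-\tfrac12xD+A_1x^2S_3-A_2x^3S_4+\tfrac18xD^2-A_1x^2\kappa_*D
-A_3x^3\kappa_*^2-J,\\
(W-S)^2&\doteq(A_1x^2\kappa_*-\tfrac12xD)^2 .
\end{align*}
We insert these in $e^{zW}\doteq e^{zS}\{1+z(W-S)+z^2(W-S)^2/2\}$.

Each sample is identically distributed, so
$E^*e^{z\zeta_i}=1+z^2E^*\zeta_i^2/2+\tO(\rho^{1/2}/N)$. Expanding the
logarithms through fourth order gives
\[
E^*e^{zS}\doteq e^{z^2/2}\Big\{1+\mu_*z+\frac{\kappa_*z^3}6
+\frac{(\beta_*-3\gamma_*)z^4}{24}
+\frac12\Big(\mu_*z+\frac{\kappa_*z^3}6\Big)^2\Big\}.
\]
The functional $E_t[\,\cdot\,]=E^*[\,\cdot\,e^{zS}]/E^*e^{zS}$ is integration
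against a product of complex measures of mass one. Means and variances of sums
therefore add under it. Expanding $e^{z\zeta_i}$ in each factor gives
\begin{gather*}
E_tD\doteq\kappa_*z+\tfrac12(\beta_*-\gamma_*)z^2,\qquad
E_tD^2\doteq\beta_*-\gamma_*+\kappa_*^2z^2,\\
E_tS_3\doteq\kappa_*+\beta_*z,\qquad E_tS_4\doteq\beta_*.
\end{gather*}
Up to $\tO(\rho^{1/2})$, the sum $M_g$ has mean $v_gz$ and variance $v_g$ under
$E_t$. To the same accuracy, $E_tV=E_t(SV)=0$ and $E_tV^2=v_1v_2$. So
$E_tJ\doteq-x\omega_*/2$. Collecting terms,
\begin{equation}
\begin{split}
E^*e^{zW}\doteq e^{z^2/2}\{1&+\mu_*z+\tfrac12\mu_*^2z^2
+\kappa_*(1+\mu_*z)P_1\\
&+\beta_*P_2+\gamma_*P_3+\kappa_*^2P_4+\tfrac12\omega_*xz\},
\end{split}\label{low}
\end{equation}
where
\begin{align*}
P_1&=z^3/6-xz^2/2+A_1x^2z,\\
P_2&=z^4/24-xz^3/4+(A_1+\tfrac18)x^2z^2+(x/8-A_2x^3)z,\\
P_3&=-z^4/8+xz^3/4-x^2z^2/8-xz/8,\\
P_4&=P_1^2/2+xz^3/8-A_1x^2z^2-A_3x^3z.
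\end{align*}

Let $\Xi_x$ be the function vanishing at $-\infty$ whose transform is the right
side of (\ref{low}). Its derivative is bounded. For $j\geq1$, $z^je^{z^2/2}$ is
the transform of $-\mathrm{He}_{j-1}\Phi'$, where $\mathrm{He}_j$ is the monic
Hermite polynomial for the weight $\Phi'$. Replacing $z^j$ by
$\mathrm{He}_{j-1}(x)$ turns $P_1,P_2,P_3,P_4$ into $(\phi_3x^2-1)/6$, $a(x)/2$,
$0$ and $b(x)/2$, respectively. The terms of first order in $\mu_*$ and
$\kappa_*$ are even in $x$, and $\mu_*^2+|\mu_*\kappa_*|=o(\rho)$. Thus, by
(\ref{mom}),
\begin{equation}
\Xi_x(x)-\Xi_{-x}(-x)=2\Phi(x)-1
-\Phi'(x)\{\beta_*a(x)+\kappa^2b(x)+\omega x\}+o(\rho).\label{two}
\end{equation}

\step{Step 5: Non-resonant frequencies.}
Let $\check X$ and $\check Y$ be $X^\circ$ and $Y^\circ$ conditioned to lie in
$[-b_0,b_0]$. Take the constant $b_0$ so large that both are nondegenerate, and
that each has at least three support points if the original variable does.

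For a random phase $\Theta$ put
\[
[\Theta]=\inf_{\theta\in\mathbb R}(E|e^{i\Theta}-e^{i\theta}|^2)^{1/2}
=(2-2|Ee^{i\Theta}|)^{1/2}.
\]
This functional is even, subadditive and at most $\sup|\Theta|$. So
\[
\Omega_1(u,u')=[u\check X+u'\check X^2],\qquad
\Omega_2(u,u')=[-u\check Y+u'\check Y^2]
\]
are even, subadditive and Lipschitz. Since
$[\Theta]^2=\operatorname{Var}\Theta+O(\sup|\Theta|^3)$, there is $c_0>0$ with
\begin{equation}
\Omega_g(u,u')\ge c_0|u|\quad\text{if }|u|\le c_0,\ |u'|\le c_0|u|.\label{sep1}
\end{equation}
If $X$ is not binary, the covariance matrix of $(\check X,\check X^2)$ is
nonsingular, and we may also assume
\begin{equation}
\Omega_1(u,u')\ge c_0|(u,u')|\quad\text{if }|(u,u')|\le c_0.\label{sep2}
\end{equation}

Put $r=m/n$, $\eta=L^5N^{-1/2}$ and $\theta_N=\eps L$. If the eighth moments are
finite, take $\theta_N=L^5N^{-1/2}$ instead. Call $t\in(0,L/\rho]$
\emph{resonant for $x$} if there is $\varsigma$ with
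$|\varsigma+x/2|\le\theta_N$ such that
\begin{equation}
\Omega_1(u,u')\le\eta\ \text{ and }\ \Omega_2(ru,r^2u')\le\eta,\qquad
\text{where }u=\frac t{ms_*},\ u'=\frac{\varsigma t}{(ms_*)^2}.\label{res}
\end{equation}
We prove that if $t\le L/\rho$ is not resonant for $x$, then
\begin{equation}
|E^*e^{itW_y}|=O(\rho L^{-8})\qquad\text{for }|y-x|\le N^{-1/2}.\label{high}
\end{equation}

Let $k=\lfloor N/L^6\rfloor$. Outside an event of probability $O(e^{-cN})$, each
sample has at least $k$ centred observations in $[-b_0,b_0]$. Select the first
$k$ of them in each sample. Let $\mathcal F$ be generated by the selected
indices and all unselected observations. Given $\mathcal F$, the selected
centred observations are independent copies of $\check X$ and $\check Y$.

Write $M_1,M_2,D,S_3,\dots,S_{42}$ as their conditional means plus fluctuations
$U_1',U_1'',U_2,U_3,\dots,U_{42}$. A fluctuation with subscript $j$ is a sum of
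at most $2k$ conditionally independent centred terms of size $O(N^{-j/2})$. By
Hoeffding's inequality, outside conditional probability $O(e^{-cL^4})$,
\begin{equation}
|U_1'|,|U_1''|\le L^{-1},\qquad|U_j|\le L^{-1}N^{(1-j)/2}\quad(j\geq2).
\label{hoef}
\end{equation}
Combine this with $\mathcal G$. Outside an $\mathcal F$-event of negligible
probability, the conditional means of the $M_g$ are $O(L)$, and those of
$D,S_3,\dots,S_{42}$ are $O(\eps)$.

Under eight moments, the last bound improves to $O(L^4N^{-1/2})$ outside
probability $O(N^{-1}L^{-8})$. Indeed, by Markov's inequality,
$\max|\zeta_i|\le LN^{-1/4}$ outside that probability. Truncation at this level
changes $E^*D$ by $O(N^{-1/2})$. Bernstein's inequality for the truncated
variables gives $|D|+\sum|\zeta_i|^3\le L^4N^{-1/2}$ outside a further
negligible event. In both cases, then, these conditional means are
$O(\theta_N/L)$ outside probability $O(\rho L^{-8})$.

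Fix a conditioning for which these bounds hold. Expansion about the conditional
means gives
\[
W_y=W^0+c'U_1'+c''U_1''+\sum_{j\ge2}c_jU_j+Q.
\]
Here $W^0$ and the coefficients are $\mathcal F$-measurable,
$c',c''=1+O(L/N)$, $|c_2+x/2|\le\theta_N$ and $c_j=O(1)$. The polynomial $Q$ has
bounded degree. It consists of a quadratic form in $U_1',U_1''$ with
coefficients $O(1/N)$, and of monomials of degree at least two in
$U_2,\dots,U_{42}$ with bounded coefficients. As $t=O(NL)$, we have $|tQ|\le1$
under (\ref{hoef}).

Multiply $tQ$ out into products of the individual summands of the fluctuations.
The supremum norms of these products add up to $O(t)\le e^{CL}$. We may
therefore replace $e^{itQ}$ by its Taylor polynomial of degree $l-1$, where
$l=\lceil L\rceil$. The conditional mean error is at most
$1/l!+O(e^{CL^2-cL^4})$, which is negligible. Each product in the Taylor
polynomial involves $O(L)$ selected observations. Integrating out the others
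first bounds the remaining conditional expectation by
\[
e^{CL^2}\,|Ee^{i\Theta_1}\,Ee^{i\Theta_2}|^{\,k-CL}.
\]
Here $\Theta_g$ is $t$ times the contribution of one selected observation of
sample $g$ to the linear part. Up to additive constants, and errors bounded by
$O(L^2N^{-1/2})$,
\[
\Theta_1=u\check X+u'\check X^2,\qquad\Theta_2=-ru\check Y+r^2u'\check Y^2,
\]
with $\varsigma=c_2$ in (\ref{res}). Since $t$ is not resonant,
$[\Theta_g]\ge\eta/2$ for some $g$. The bound is then at most
$\exp\{CL^2-(k-CL)\eta^2/8\}\le e^{-cL^4}$. This proves (\ref{high}).

\step{Step 6: Counting resonant splits.}
In (\ref{res}), $u\asymp t/\sqrt N$ and $u'=O(u/\sqrt N)=O(L)$. By
(\ref{sep1}), there is $c_1>0$ such that no $t\in[L^6,c_1\sqrt N]$ is resonant,
for any split. For $x>0$, let $\mathcal E_N$ be the set of splits for which some
$t\in[c_1\sqrt N,L/\rho]$ is resonant for $x$ or for $-x$.

\emph{The setting of (b).} The statement is symmetric in the two samples, so
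assume that $X$ is not binary. Fix the sign of $x$, and consider resonances with
$U\le u\le2U$. It suffices to use $O(L)$ values of $U$, all with
$c\le U\le CL/(\rho\sqrt N)$.

By subadditivity and (\ref{sep2}), two points of $\{\Omega_1\le\eta\}$ at
distance at most $c_0$ are at distance $O(\eta)$. So the points $(u,u')$ that
arise from these resonances, over all splits, fall into $O(UL)$ clusters of
diameter $O(\eta)$. Fix a cluster and a point $(u_0,u_0')$ in it. A split that
contributes to this cluster must satisfy two constraints.

First, $\varsigma/(ms_*)=u'/u=u_0'/u_0+O(\eta/U)$. Since $x\ne0$, this confines
$\sqrt N/(ms_*)$ to an interval of length $O(\theta')$, where
$\theta'=\theta_N+L^5/U$. With $\nu=m/N$,
\[
\frac{(ms_*)^2}N=\nu E^*|X_1^\circ|^2+\frac{\nu^2}{1-\nu}E^*|Y_1^\circ|^2 .
\]
The two truncated moments depend only on $N$, and the derivative in $\nu$ is
bounded below. So $m$ lies in an interval of length $O(N\theta')$, and $ru_0$
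lies in an interval of length $O(U\theta')$.

Second, $\Omega_2(ru_0,r^2u_0')=O(\eta)$. Suppose that two splits, with ratios
$r$ and $\tilde r$, satisfy this and have $|r-\tilde r|u_0\le c_0$. Then
subadditivity, (\ref{sep1}) and $u_0'=O(u_0/\sqrt N)$ give
$|r-\tilde r|u_0=O(\eta)$. Consecutive splits change $ru_0$ by an amount of
order $U/N$. Hence the cluster accounts for
\[
O\{(1+U\theta')(1+\eta N/U)\}
\]
splits. As $\eta N/U\ge1$, summing over the clusters and over $U$ gives
\[
\#\mathcal E_N=\tO(\sqrt N+\theta_N/\rho).
\]
This is $O(N^{0.98})$, because $\eps/\rho=O(N^{39/40})$. Under eight moments it
is $\tO(\sqrt N)$.

If $X$ has a density, so does the sum of two independent copies of
$(\check X,\check X^2)$. Then $\Omega_1$ is bounded away from zero outside each
neighbourhood of the origin, and $\mathcal E_N$ is eventually empty, as stated
in Remark \ref{R2}.

\emph{The setting of (c).} Suppose that (\ref{res}) holds with
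$t\geq c_1\sqrt N$. Take three integer atoms $y_0,y_1,y_2$ of $X$ that survive
the conditioning. Then
\[
(u-2\mu u')(y_l-y_0)+u'(y_l^2-y_0^2)\in2\pi\mathbb Z+O(\eta),\qquad l=1,2.
\]
This system has a nonzero integer determinant, and there is a similar system for
$Y$. So, for a fixed integer $q_0\geq1$, each of
\[
u',\qquad u-2\mu u',\qquad r^2u',\qquad ru+2(\mu+\delta_0)r^2u'
\]
is within $O(\eta)$ of $(2\pi/q_0)\mathbb Z$.

Write $u'=2\pi j/q_0+O(\eta)$. Then $j=O(L)$ and $\|jr^2\|=O(\eta)$, so
(\ref{dio}) forces $j=0$. Thus $u'=O(\eta)$. Since $x$ is bounded away from
zero, $u=O(\sqrt N\eta)=O(L^5)$. Now write $u=2\pi j'/q_0+O(\eta)$. Then
$1\le j'=O(L^5)$ and $\|j'r\|=O(\eta)$. It follows that
$\|j'^2r^2\|=O(L^{10}N^{-1/2})$ with $j'^2=O(L^{10})$, which contradicts
(\ref{dio}). So for large $N$, no split satisfying (\ref{dio}) lies in
$\mathcal E_N$, for any $x$ in the given compact set.

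\step{Step 7: One large observation.}
Condition on $i$ being the only large index, and on $\zeta_i=u$. We show that,
uniformly in $u$,
\begin{equation}
\Pr(T_\phi\le x^2\mid\cdot\,)=\Pr(\chi_1^2\le x^2)+H(x,u)+\tO(\rho^{1/8}).
\label{one}
\end{equation}
By the Bernstein and Markov inequalities, outside conditional probability
$O(\rho^{1/4})$ the weights exist, $|M_g'|\le L$, and
$|S_2'-1|+\sum'|\zeta_j|^3\le\rho^{1/4}$. On this event (\ref{mult}) and
(\ref{eq}) give
\[
S'+q=\lambda+\tO(\rho^{1/4}),\qquad
T_\phi=\lambda^2+\psi(\lambda z_i)+\tO(\rho^{1/4}).
\]
In particular $q=O(L)$. As $|u|\ge c\eps$, we have $z_i/u=1+\tO(\rho/\eps)$. Put
$\lambda^*=\lambda z_i/u$. Then $\lambda^*u=\lambda z_i$ and
$u/(1+\lambda^*u)=qu/z_i$, so
\[
g_u(\lambda^*)=S'+\tO(\rho^{1/4}),\qquad
T_\phi=\Psi_u(\lambda^*)+\tO(\rho^{1/4}).
\]
By the Berry--Esseen theorem, $S'$ is within $O(\rho^{1/2})$ of $Z$ in
Kolmogorov distance. The function $g_u$ is increasing, and the sublevel sets of
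$\Psi_u$ are intervals. Hence $\Psi_u(\lambda^*)$ is within $\tO(\rho^{1/4})$ of
$\Psi_u(\Lambda_u)$ in that distance.

Finally, $|\Psi_u(\lambda)-\Psi_u(\lambda')|\ge(\lambda-\lambda')^2$ when
$\lambda$ and $\lambda'$ have the same sign. By Lemma \ref{LH}(ii),
$\Psi_u(\Lambda_u)$ falls in any interval of length $e$ with probability
$O(\sqrt e)$. This proves (\ref{one}).

\step{Step 8: Conclusion.}
Apply (\ref{ess}) to the $\Pr^*$-law of $W_{\pm x}$ and to $\Xi_{\pm x}$. For an
arbitrary split take $t_1=\min(L/\rho,c_1\sqrt N)$, and for
$m\notin\mathcal E_N$ take $t_1=L/\rho$. On $[0,\rho^2]$ the integrand is
bounded, since $E^*|W|=O(1)$. On $[\rho^2,L^6]$ use (\ref{low}). On $[L^6,t_1]$
use (\ref{high}) and the Gaussian decay of $\widehat\Xi_{\pm x}$. Since
$\log t_1=O(L)$, the integral is $o(\rho)$. By (\ref{sand}) and (\ref{two}),
\[
{\Pr}^*(T_\phi\le x^2)=\Pr(\chi_1^2\le x^2)
-\Phi'(x)\{\beta_*a(x)+\kappa^2b(x)+\omega x\}+o(\rho)+O(1/t_1).
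\]
By (\ref{high}), the same set $\mathcal E_N$ serves when $x$ is replaced by any
$y$ with $|y-x|\le N^{-1/2}$.

There is no large index with probability $1-O(p)$, and there are two or more
with probability $O(p^2)=o(\rho)$. The errors in (\ref{one}) contribute
$\tO(p\rho^{1/8})=\tO(\rho\eps)$. By Lemma \ref{LH}(i),
\[
-\Phi'(x)a(x)\beta_*=\sum_iE[H(x,\zeta_i);\,i\text{ not large}]+o(\rho).
\]
Consequently,
\[
\Pr(T_\phi\le x^2)-\Pr(\chi_1^2\le x^2)=\sum_iEH(x,\zeta_i)
-\Phi'(x)\{\kappa^2b(x)+\omega x\}+o(\rho)+O(1/t_1).
\]
It remains to replace $s_*$ by $s$. Lemma \ref{LH}(i) for small $u$, and Lemma
\ref{LH}(ii) for the other $u$, show that
\[
\sup_{u\ne0}\frac{|H(x,\theta u)-H(x,u)|}{\min(1,u^4)}\to0
\quad\text{as }\theta\to1 .
\]
The replacement therefore costs $o(\rho)$, and
$\Delta_{m,n}=o(\rho)+O(1/t_1)$. Together with Step 6, this proves (a), (b) and
(c).

\subsection{Proof of Theorem \ref{T2}\label{A3}}

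We keep the notation of Appendix \ref{A2}. For large $N$ no index is large, so
$\Pr^*=\Pr$ and $s_*=s$. Let $K_1$ and $K_2$ count the occurrences of the larger
value in the two samples.

\emph{Part (a).} Each $S_j-ES_j$ is a linear form in $M_1,M_2$ with coefficients
$O(N^{(1-j)/2})$. So on $\mathcal G$, for either sign of $x$,
\[
W=W_0+O\Big(\frac{1+M_1^2+M_2^2}N\Big),\qquad W_0=S-\tfrac12xD+A_1x^2\kappa .
\]
If the centred values are $x'<x''$ and $y'<y''$, then
$W_0=\alpha_1K_1-\alpha_2K_2+\text{constant}$, with
\[
\alpha_1=\frac{x''-x'}{ms}\Big\{1-\frac{x(x'+x'')}{2ms}\Big\},\qquad
\alpha_2=\frac{y''-y'}{ns}\Big\{1+\frac{x(y'+y'')}{2ns}\Big\}.
\]
For large $N$, the derivative of $\vartheta=\alpha_2/\alpha_1$ with respect to
$m/N$ lies between two positive constants. Hence, for integers $j\ge1$ and
$e>0$,
\begin{equation}
\#\{m:\|j\vartheta\|\le e\}=O(Ne+j).\label{equi}
\end{equation}

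We first compare $R$ with $W_0$. By (\ref{sand}), on $\mathcal G$ each of the
events $\{R\le x\}$ and $\{R<x\}$ differs from $\{W_0\le x\}$ only where
$|W_0-x|\le C(1+M_1^2+M_2^2)/N$. Each pair of binomial counts has probability at
most $CN^{-1}\exp\{-c(M_1^2+M_2^2)\}$. Take two pairs in this region with
$M_1^2+M_2^2\le l^2$, where $1\le l\le2L$. Their difference $(j',j)$ satisfies
$|j|\le Cl\sqrt N$ and $|j'-j\vartheta|\le Cl^2/\sqrt N<1/2$. So the part of the
region in $\mathcal G$ has probability $O(\Sigma_1/N)$, where
\[
\Sigma_1=\sum_{1\le l\le2L}e^{-cl^2}\big(1+\#\{1\le j\le Cl\sqrt N:
\|j\vartheta\|\le Cl^2/\sqrt N\}\big).
\]
By (\ref{equi}), the average of $\Sigma_1$ over the splits is $O(1)$.

Next, $W_0$ is a constant plus a sum of independent terms of size
$O(N^{-1/2})$. Its mean is $A_1x^2\kappa$, its variance is $1-x\kappa+O(1/N)$,
and its third cumulant is $\kappa+O(1/N)$. For $|t|\le c\sqrt N$, expansion of
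the logarithm shows that its characteristic function differs from the one-term
Edgeworth transform by $O(N^{-1}(t^4+t^6)e^{-t^2/4})$. For any $t$, put
$y=t\alpha_1/(2\pi)$ and let $j$ be the integer nearest to $y$. Then
\[
|Ee^{itW_0}|\le\exp\{-cN(\|y\|^2+\|\vartheta y\|^2)\}
\le\exp\{-c'N((y-j)^2+\|j\vartheta\|^2)\}.
\]
So (\ref{ess}) with $t_1=N$ gives
\begin{gather*}
\Pr(W_0\le x)=\Phi(x)-\kappa\Phi'(x)\frac{\phi_3x^2-1}6
+O\Big(\frac{1+\Sigma_2}N\Big),\\
\Sigma_2=\sum_{1\le j\le C\sqrt N}\frac{\sqrt N}j\,e^{-cN\|j\vartheta\|^2}.
\end{gather*}
(Sums over resonances of this kind appear in Dolgopyat and Fernando, 2023.) The
term in $\kappa$ cancels between $x$ and $-x$, and $B_{m,n}=O(1/N)$. It remains
to bound $\Sigma_2$.

Discard the splits for which $N\|j\vartheta\|^2\le\sqrt N/j$ for some
$j\le\sqrt N/K^2$. By (\ref{equi}), there are $O(N/K)$ of them. On the other
splits, each term of $\Sigma_2$ with $j\le\sqrt N/K^2$ is
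$O(e^{-cN\|j\vartheta\|^2/2})$. By (\ref{equi}) again,
$e^{-cN\|j\vartheta\|^2/2}$ has average $O(N^{-1/2})$ for every
$j\le C\sqrt N$. The sum of $\Sigma_2$ over the retained splits is therefore at
most
\[
CN\Big(1+\sum_{\sqrt N/K^2<j\le C\sqrt N}j^{-1}\Big)=O(N\log K).
\]
Markov's inequality proves (a).

\emph{Part (b).} Let $F(x)=\Pr(T_\phi\le x^2)$, and let $\Xi(x)$ be
$2\Phi(x)-1$ plus the explicit term in (\ref{four}). On $I$ we have
$\Delta_{m,n}=F-\Xi+o(1/N)$ and $\Xi'\ge c>0$.

Fix $K\ge1$. The statistic is a function of $(K_1,K_2)$. The $O(K^2N)$ pairs of
counts within $K\sqrt N$ of their means carry all but $O(K^{-2})$ of the
probability. Cut $I$ into cells of length $e=K^{-3}/N$. The cells containing a
value of $\sqrt{T_\phi}$ at one of these pairs have total length $O(1/K)$. So do
the cells to which the remaining pairs give probability more than $ce/K$. In any
other cell $F$ varies by at most $ce/K$, so $|F-\Xi|\le ce/K$ holds on a subset
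of length at most $3e/K$. Thus $\{x\in I:|F-\Xi|\le cK^{-4}/N\}$ has measure
$O(1/K)$. Taking $cK^{-4}=2\theta$ proves the first assertion, which is trivial
when $2\theta>c$.

Let $p_N(x,\theta)$ be the proportion of splits with
$|\Delta_{m,n}(x)|\le\theta/N$. By Fatou's lemma,
$\{x\in I:p_N(x,\theta)\to1\}$ has measure at most $C\theta^{1/4}$. Letting
$\theta\to0$ gives the second assertion.

\subsection{Proofs of Corollaries \ref{C1} and \ref{C2} and of Remark
\ref{R1}\label{A4}}

\emph{Corollary \ref{C1}.} Sufficiency follows from Theorems \ref{T1}(b) and
\ref{T2}(a). Suppose now that a fourth moment is infinite and $T_\phi=\ell$.
Then $N\rho_N\to\infty$ and Theorem \ref{T1}(b) applies. By Lemma \ref{LH}(i)
and (iii), $H(x,u)\le-c\min(1,u^4)$. For any fixed $K$, the Cauchy--Schwarz
inequality gives
\[
\kappa^2\le CK^6/N+C\rho_N\{E[|X^\circ|^2;|X^\circ|>K]
+E[|Y^\circ|^2;|Y^\circ|>K]\}.
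\]
So $\kappa^2=o(\rho_N)$. Outside $\mathcal E_N$ the coverage error is therefore
at most $-c'\rho_N$, and it is not $O(1/N)$.

\medskip\emph{Corollary \ref{C2}.} Fix $\theta>0$. Four moments give
$\Pr(|\overline X-\mu|>\theta)=O(N^{-2})$. Hoeffding's inequality applies to the
averages of $h_N(X_i^\circ)^j$, $j\le4$, and of $|h_N(X_i^\circ)|^3$, with
failure probability $O(\exp(-cN^{1/5}))$. Also
\[
|h_N(y+e)^j-h_N(y)^j|\le C|e|(1+|h_N(y)|^3)\qquad\text{for }|e|\le1.
\]
The same holds for $Y$. Hence each estimated moment is within any fixed distance
of its target, outside probability $O(N^{-2})$.

Let $x^*$ be $\widehat x$ computed with the true moments. Then
$x^*=x+O(1/N)$, and $|\widehat x-x^*|\le\theta/N$ outside probability
$O(N^{-2})$. Theorem \ref{T1} and (\ref{four}) give
\[
\Pr\{T_\phi\le(x^*\pm\theta/N)^2\}=1-\alpha+O(\theta/N)+o(1/N).
\]
The result follows by monotonicity, on letting $\theta\to0$.

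\medskip\emph{Remark \ref{R1}.} Let $|m-n|\le\theta\sqrt N$ and
$t=2\pi ms\asymp\sqrt N$. Then $tS\equiv-2\pi(m-n)\overline Y$ modulo $2\pi$. On
$\mathcal G\cap\{|R|\le1\}$, Lemma \ref{Linv} with $x=R$ gives
$|S-R|\le C|R|(|D|+N^{-1/2})+o(N^{-1/2})$. On this event, therefore,
\[
\cos(tR)\ge1-C|R|(1+\sqrt N|D|)-2\pi\theta\sqrt N|\overline Y|-o(1).
\]
Take a smooth nonzero function $f_0\ge0$ supported in $[1,2]$, and put
$f(y)=f_0(y/x_1)$ with $x_1<1/2$. For large $N$, Theorem \ref{T1}(a) gives
$Ef(|R|)\ge cx_1$. With the Cauchy--Schwarz inequality it also gives
$E[f(|R|)|R|(1+\sqrt N|D|)]\le Cx_1^{3/2}$. Choosing first $x_1$ and then
$\theta$ small, we obtain
\[
E\big[f(\sqrt{T_\phi})\cos(t\sqrt{T_\phi})\big]\ge c>0 .
\]
With $|Z|$ in place of $\sqrt{T_\phi}$, this expectation tends to $0$.
Integration by parts and $B_{m,n}=O(1/N)$ now give
\[
\int_{x_1}^{2x_1}|\Delta_{m,n}(x)|\,dx\ge cN^{-1/2}.
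\]
The integrand is $O(N^{-1/2})$ by Theorem \ref{T1}(a). So for each of these
splits, $|\Delta_{m,n}(x)|\ge c'N^{-1/2}$ on a subset of $[x_1,2x_1]$ of measure
at least $c'$. The number of these splits is of order $\sqrt N$. Averaging over
them and applying the reverse Fatou lemma completes the proof.

\end{document}
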